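\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Short Proof of the Equilibrium Conditions for\\
Linear Regulator Games on Positive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the two equilibrium
theorems of Gurpegui, Tomar and Tanaka for differential games with linear
dynamics, linear costs and input bounds $|u_i|\le E_ix$, under their Metzler
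assumption. For fixed feedback gains their coupled equations are linear, and
both theorems follow from one application of the product rule. In the
finite-horizon case, the verification theorem is obtained for measurable
gains with no assumption on switching. In the infinite-horizon case, the
equilibria among constant stabilizing gains are characterized without the
single-player optimal control theory on which the original proof rests. In
the necessary condition, a gain row whose input gradient vanishes is free
within its bounds. An example shows that this reading is needed when all
gains $|K_i|\le E_i$ are allowed.
\end{abstract}

\section{Introduction}
Feedback Nash equilibria of differential games are usually found by dynamic
programming~\cite{basar}: the strategies of all players but one are frozen,
and the remaining optimal control problem is solved. Few problem classes
allow this to be done explicitly. Linear-quadratic (LQ) games form
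one~\cite{engwerda}. Positive systems with linear costs and input bounds
$|u|\le Ex$ form another. The underlying Linear Regulator (LR) problem was
solved in discrete time by Rantzer~\cite{rantzer}, analyzed further
in~\cite{li,pates}, and treated in continuous time in~\cite{minimax}.

Gurpegui, Tomar and Tanaka~\cite{gtt} recently introduced the general-sum LR
game and gave two main results. On a finite horizon, a solution of certain
coupled ordinary differential equations (ODEs) yields a feedback Nash
equilibrium, provided that the entries of the so-called input gradients are
nonzero almost everywhere~\cite[Thm.~2]{gtt}. On an infinite horizon,
stationary equilibria correspond to stabilizing solutions of coupled
algebraic equations~\cite[Thm.~3]{gtt}. The first result is proved by a
verification argument. Both directions of the second are deduced from the
solution of the infinite-horizon LR problem, which is imported
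from~\cite{minimax} as~\cite[Lem.~1]{gtt}. We know of no other proofs.

Here we observe that no optimal control problem has to be solved. In each
statement the gains are already given, and for given gains the coupled
equations are linear and merely compute the players' costs. A single identity
then gives the change in cost caused by any deviation. We obtain the
following, always under the Metzler assumption of~\cite{gtt}.
\begin{enumerate}[C1]
\item The finite-horizon theorem follows from this identity and a one-line
inequality. The hypotheses on the input gradients and on the sign of the
costs are not needed.
\item Both directions of the infinite-horizon theorem follow from the same
identity. Necessity is proved by testing one nearby gain. Rows with zero
input gradient are free, as in~\cite[Rem.~4]{gtt}. The literal sign formula
of~\cite{gtt} is recovered when the gains are row scalings of the constraint
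matrices, and can fail otherwise.
\item As a by-product, the finite-horizon conditions, with the same freedom,
are necessary for equilibria in measurable linear feedback.
\end{enumerate}

The ingredients are classical. The identity is the standard verification
identity, and its integrated form appears in the proof
of~\cite[Thm.~2]{gtt}. Thus C1 is a trimmed version of that argument, whereas
C2 takes a different route. Evaluating a policy and then improving it is
Howard's idea~\cite{howard}, applied to the discrete-time LR problem by Li
and Rantzer~\cite{li}, who also describe optimal gains with free rows. Taking
only a small step towards the improved policy is familiar from conservative
policy iteration~\cite{kakade}, and varying a gain within the open set of
stabilizing gains is a standard device for LQ games~\cite{engwerda}. For
continuous-time Markov games, equilibrium criteria related to C1 and C3 were
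given by Levy~\cite{levy}.

\subsection{Notation}
Absolute values and inequalities act entry by entry, $\R^n_+$ is the
nonnegative orthant, and $\one$ is the all-ones vector. A square matrix is
Metzler if its off-diagonal entries are nonnegative, and Hurwitz if its
eigenvalues have negative real parts. As in~\cite{gtt}, $\sign(0)=[-1,1]$, so
that $\diag(\sign(g))$ is a set of diagonal matrices. We write AC for
absolutely continuous. Differential equations and constraints on inputs are
required to hold almost everywhere (a.e.).

\section{Preliminaries}
We need one well-known fact about positive systems (see,
e.g.,~\cite{angeli}), and include its proof.

\begin{lem}\label{lem:pos}
Let $M(\tau)$, $\tau\ge t$, be bounded, measurable and Metzler, and let
$\dot x=Mx$. If $x(t)\ge0$, then $x(\tau)\ge0$ for all $\tau\ge t$. If
$x(t)>0$, then $x(\tau)>0$ for all $\tau\ge t$.
\end{lem}
\begin{proof}
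Choose $c$ with $M+cI\ge0$. Then $y(\tau)=e^{c(\tau-t)}x(\tau)$ solves
$\dot y=(M+cI)y$. A linear ODE with bounded measurable coefficients has a
unique AC solution, the limit of its Picard iterates~\cite[App.~C]{sontag}.
Here these are $y_0\equiv x(t)$ and
$y_{k+1}(\tau)=x(t)+\int_t^\tau(M+cI)y_k$. By induction $y_k\ge x(t)$, so
$y\ge x(t)$.
\end{proof}

Next we write the sign rule for the gains as an equation. Let
$E\in\R^{m\times n}_+$ and $g\in\R^m$. If $|K|\le E$, then
\begin{equation}\label{eq:gap}
|g|^\top E-g^\top K\ge0,
\end{equation}
because entry $l$ is the sum over $k$ of the nonnegative terms
$|g_k|E_{kl}-g_kK_{kl}$. Define
\begin{equation*}
\mathcal S(g,E)=\{K:\ |K|\le E,\ \ g^\top K=|g|^\top E\}.
\end{equation*}
Equality in~\eqref{eq:gap} means that all these terms vanish. In other words,
row $k$ of $K$ is $\sign(g_k)$ times row $k$ of $E$ whenever $g_k\ne0$, and
the other rows are free within their bounds. Call $K$ a \emph{row scaling} of
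$E$ if $K=DE$ with $D$ diagonal and $|D|\le I$. The description by rows shows
that
\begin{equation}\label{eq:rows}
\begin{split}
&\diag(\sign(g))E\\
&\quad=\{K\in\mathcal S(g,E):\ K\text{ is a row scaling of }E\}.
\end{split}
\end{equation}
If $g$ has no zero entry, this set is all of $\mathcal S(g,E)$.

\section{Problem Formulation}
The game of~\cite{gtt} has $N$ players, a state $x\in\R^n$ starting in
$\R^n_+$, and inputs $u_i\in\R^{m_i}$ subject to
\begin{equation}\label{eq:dyn}
\dot x=Ax+\textstyle\sum_{j=1}^NB_ju_j,\qquad |u_i|\le E_ix,
\end{equation}
where $E_i\ge0$. From the initial time $t$, player $i$ minimizes
\begin{equation}\label{eq:cost}
C_i=\int_t^T\big(s_i^\top x+r_i^\top u_i\big)\,d\tau .
\end{equation}

\begin{ass}\label{ass:metzler}
The matrix $A-\sum_j|B_j|E_j$ is Metzler.
\end{ass}
\begin{ass}\label{ass:cost}
For each $i$, $s_i\ge E_i^\top|r_i|$.
\end{ass}
Both assumptions are made in~\cite{gtt}, the second with strict inequality.
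We use Assumption~\ref{ass:cost} only to show that the vectors $p_i$ in
Theorem~\ref{thm:inf} are nonnegative.

A gain $K_i$ is \emph{admissible} if it is measurable in time and
$|K_i|\le E_i$. The bound says precisely that $u_i=-K_ix$ obeys the input
constraint for all $x\ge0$. For a profile $K=(K_1,\dots,K_N)$ of admissible
gains, the closed-loop matrix
\begin{equation*}
A_K:=A-\textstyle\sum_jB_jK_j\ \ge\ A-\sum_j|B_j|E_j
\end{equation*}
is Metzler under Assumption~\ref{ass:metzler}. By Lemma~\ref{lem:pos} the
closed-loop state stays nonnegative, so all constraints are met.

\begin{defn}[Feedback Nash equilibrium]\label{def:nash}
Let $K$ be an admissible profile. A \emph{deviation} of player $i$ is a pair
$(x,u_i)$, with $x$ AC and $u_i$ measurable, that satisfies $|u_i|\le E_ix$
and the ODE in~\eqref{eq:dyn} with $u_j=-K_jx$ for $j\ne i$. The profile is a
\emph{feedback Nash equilibrium} if, for every $i$ and every initial
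condition $(t,x(t))\in[0,T]\times\R^n_+$, no deviation has a smaller cost
$C_i$ than the one with $u_i=-K_ix$.
\end{defn}

\begin{rem}
Any trajectory generated by a feedback law $u_i=\mu_i(\tau,x)$ that obeys the
constraint is a deviation. Definition~\ref{def:nash} therefore protects
against all such laws, including nonlinear and discontinuous ones, and it
does not matter whether they generate unique trajectories.
\end{rem}

\section{Main Results}
Collecting the terms in $p_i$, the coupled ODEs of~\cite{gtt} read
\begin{equation}\label{eq:ode}
-\dot p_i=s_i-K_i^\top r_i+A_K^\top p_i,\qquad i=1,\dots,N.
\end{equation}
The \emph{input gradient} of player $i$ is $g_i=r_i+B_i^\top p_i$. Both
horizons are handled by the following identity.

\begin{lem}\label{lem:id}
Let $K$ be an admissible profile and $p_i$ an AC solution of~\eqref{eq:ode}.
Along every deviation of player $i$, a.e.,
\begin{equation}\label{eq:id}
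s_i^\top x+r_i^\top u_i+\tfrac{d}{d\tau}(p_i^\top x)=g_i^\top(u_i+K_ix).
\end{equation}
\end{lem}
\begin{proof}
Put $w=u_i+K_ix$, so that $\dot x=A_Kx+B_iw$. In the product rule the terms
containing $A_K$ cancel, leaving
\begin{equation*}
\tfrac{d}{d\tau}(p_i^\top x)=-(s_i-K_i^\top r_i)^\top x+p_i^\top B_iw .
\end{equation*}
Now add $s_i^\top x+r_i^\top u_i=(s_i-K_i^\top r_i)^\top x+r_i^\top w$.
\end{proof}

\subsection{Finite Horizon}
Let $T<\infty$. The sign rule makes the right-hand side of~\eqref{eq:id}
nonnegative, and nothing more is required.

\begin{thm}\label{thm:fin}
Let Assumption~\ref{ass:metzler} hold. Let $K$ be an admissible profile, and
let $p_1,\dots,p_N$ be AC solutions of~\eqref{eq:ode} on $[0,T]$ with
$p_i(T)=0$ and
\begin{equation}\label{eq:sign}
K_i\in\mathcal S(g_i,E_i),\qquad i=1,\dots,N,
\end{equation}
almost everywhere. Then $K$ is a feedback Nash equilibrium, and the cost of
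player $i$ from time $t$ is $p_i(t)^\top x(t)$.
\end{thm}
\begin{proof}
Along any deviation of player $i$, \eqref{eq:sign} gives
\begin{equation*}
g_i^\top(u_i+K_ix)\ \ge\ |g_i|^\top\big(E_ix-|u_i|\big)\ \ge\ 0 .
\end{equation*}
The function $p_i^\top x$ is AC and vanishes at $T$, so
integrating~\eqref{eq:id} over $[t,T]$ yields $C_i\ge p_i(t)^\top x(t)$. For
$u_i=-K_ix$ the right-hand side of~\eqref{eq:id} is zero, and equality holds.
\end{proof}

\begin{rem}
Theorem~\ref{thm:fin} contains~\cite[Thm.~2]{gtt}. There
$K_i\in\diag(\sign(g_i))E_i$, and the entries of $g_i$ are assumed to be
nonzero a.e. Such a gain agrees a.e.\ with a Borel function, so it is
admissible, and it satisfies~\eqref{eq:sign} by~\eqref{eq:rows}. The proof
above needs no growth or Lipschitz estimates for the deviating player's
system, and no information about the zeros of $g_i$.
\end{rem}

\begin{rem}[Necessity]\label{rem:nec}
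Under Assumption~\ref{ass:metzler}, every admissible profile $K$ that is a
feedback Nash equilibrium arises from Theorem~\ref{thm:fin}. Indeed, let
$p_i$ solve the linear equation~\eqref{eq:ode} with $p_i(T)=0$, and start
from $x(0)=\one$. By~\eqref{eq:id}, the equilibrium cost is
$p_i(0)^\top\one$. Let player $i$ switch to the admissible gain
$\diag(\sign(g_i))E_i$, selecting $0$ from $\sign(0)$. By~\eqref{eq:id}
again, the cost drops by
$\int_0^T(|g_i|^\top E_i-g_i^\top K_i)x\,d\tau$, where the new trajectory
satisfies $x>0$ by Lemma~\ref{lem:pos}. The drop cannot be positive,
so~\eqref{eq:gap} forces~\eqref{eq:sign} a.e.
\end{rem}

\subsection{Infinite Horizon}
Now let $t=0$ and $T=\infty$. Following~\cite{gtt}, the players use constant
admissible gains, and only \emph{stabilizing} profiles, those with $A_K$
Hurwitz, are allowed. Write $J_i(x_0,K)$ for the cost~\eqref{eq:cost} from
$x(0)=x_0$, and $(L,K_{-i})$ for the profile $K$ with $K_i$ replaced by $L$.

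\begin{defn}[Stationary feedback Nash equilibrium]
A constant, admissible, stabilizing profile $K$ is a \emph{stationary
feedback Nash equilibrium} if $J_i(x_0,K)\le J_i(x_0,(L,K_{-i}))$ for all
$i$, all $x_0\in\R^n_+$ and all constant admissible $L$ for which
$(L,K_{-i})$ is stabilizing.
\end{defn}

The coupled algebraic equations of~\cite{gtt} describe the constant solutions
of~\eqref{eq:ode}:
\begin{equation}\label{eq:alg}
0=s_i-K_i^\top r_i+A_K^\top p_i,\qquad i=1,\dots,N.
\end{equation}

\begin{thm}\label{thm:inf}
Let Assumption~\ref{ass:metzler} hold, and let $K$ be a constant, admissible,
stabilizing profile.
\begin{enumerate}[(a)]
\item Equations~\eqref{eq:alg} have a unique solution, and
$J_i(x_0,K)=p_i^\top x_0$. Under Assumption~\ref{ass:cost}, $p_i\ge0$.
\item $K$ is a stationary feedback Nash equilibrium if and only if this
solution satisfies~\eqref{eq:sign}.
\item If every player $i$ is restricted to row scalings of $E_i$, then (b)
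holds with~\eqref{eq:sign} replaced by $K_i\in\diag(\sign(g_i))E_i$ for all
$i$.
\end{enumerate}
\end{thm}
\begin{proof}
The solution exists and is unique because $A_K$ is invertible. Let $L$ be a
constant admissible gain with $(L,K_{-i})$ stabilizing. The resulting
trajectory $x$ is nonnegative and decays exponentially, so
integrating~\eqref{eq:id} gives
\begin{equation}\label{eq:diff}
J_i(x_0,(L,K_{-i}))=p_i^\top x_0+g_i^\top(K_i-L)\!\int_0^\infty\! x\,d\tau .
\end{equation}

(a) Take $L=K_i$. Under Assumption~\ref{ass:cost} the running cost is
nonnegative, so $p_i^\top x_0\ge0$ for all $x_0\ge0$.

(b) $\Longleftarrow$ By~\eqref{eq:sign} and~\eqref{eq:gap},
$g_i^\top(K_i-L)=|g_i|^\top E_i-g_i^\top L\ge0$. Hence the last term
of~\eqref{eq:diff} is nonnegative.

$\Longrightarrow$ Pick $\widehat K\in\diag(\sign(g_i))E_i$ and put
$L=(1-\varepsilon)K_i+\varepsilon\widehat K$. For small $\varepsilon>0$ this
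gain is admissible by convexity, and $(L,K_{-i})$ is stabilizing because the
Hurwitz matrices form an open set. By~\eqref{eq:gap},
\begin{equation*}
g_i^\top(K_i-L)=-\varepsilon\big(|g_i|^\top E_i-g_i^\top K_i\big)\le0 .
\end{equation*}
For $x_0=\one$, every entry of $\int_0^\infty x\,d\tau$ is positive by
Lemma~\ref{lem:pos}. At an equilibrium the last term of~\eqref{eq:diff}
cannot be negative, so $g_i^\top K_i=|g_i|^\top E_i$.

(c) If $K_i$ is a row scaling, so is the test gain $L$. The proof of (b)
therefore applies unchanged, and~\eqref{eq:rows} turns~\eqref{eq:sign} into
the stated condition.
\end{proof}

\begin{rem}\label{rem:read}
In~\cite{gtt}, a \emph{stabilizing solution} is a tuple of vectors $p_i\ge0$
that solves~\eqref{eq:alg} with gains that obey the sign rule and make $A_K$
Hurwitz. The assertion of~\cite[Thm.~3]{gtt} is that such gains form a
stationary equilibrium with costs $p_i^\top x_0$, and that every stationary
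equilibrium arises in this way. The first half follows from (a), (b)
and~\eqref{eq:rows}. In the second half the sign rule is written as
$K_i\in\diag(\sign(g_i))E_i$, while~\cite[Rem.~4]{gtt} lets a row with zero
input gradient be arbitrary within its bounds. With the latter reading, the
assertion follows from (a) and (b). With the literal reading, it follows from
(a) and (c) when the gains are row scalings, and it is false for general
admissible gains (Example~\ref{ex:rows}). The stabilizability hypothesis
of~\cite{gtt} holds automatically, since a stabilizing profile is given in
both directions.
\end{rem}

\section{Examples: Vanishing Input Gradients}
The proofs are complete at this point. The two examples below show what
happens when an input gradient is zero. Both satisfy
Assumption~\ref{ass:metzler} and the strict form of
Assumption~\ref{ass:cost}.

\begin{exmp}
Take the scalar game of~\cite[Ex.~1]{gtt}, presented there as lying outside
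the finite-horizon theorem: $A=0$, $B_i=1$, $r_i=-1$,
$(E_1,E_2)=(0.5,0.4)$, $(s_1,s_2)=(0.6,0.5)$ and $T=5$. Here $g_i=p_i-1$. Let
$t_*=5-\frac{10}{9}\ln10>0$. On $(t_*,5]$ choose $K_i=-E_i$. Then
$p_1=p_2=(e^{0.9(5-t)}-1)/9$, so $g_i<0$ on this interval and $g_i(t_*)=0$.
On $[0,t_*]$ choose $K_1=0.5$ and any measurable $K_2$ with $|K_2|\le0.4$.
Equations~\eqref{eq:ode} become
\begin{align*}
-\dot g_1&=(0.6-K_2)-(0.5+K_2)g_1,\\
-\dot g_2&=-(0.5+K_2)g_2 .
\end{align*}
Since $0.6-K_2>0$, solving backwards from $t_*$ gives $g_1>0$ and $g_2=0$ on
$[0,t_*)$. Thus~\eqref{eq:sign} holds, and by Theorem~\ref{thm:fin} every
such $K_2$ yields a feedback Nash equilibrium.
\end{exmp}

\begin{exmp}\label{ex:rows}
Let $N=n=2$, let $e_1,e_2$ be the unit vectors, and take $B_i=e_i$,
$E_i=\one^\top$, $r_i=-1$, $s_i=3\cdot\one-e_i$ and
\begin{equation*}
A=\begin{bmatrix}-3&1\\1&-3\end{bmatrix}.
\end{equation*}
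For $K_i=e_i^\top$, the matrix $A_K=A-I$ has eigenvalues $-3$ and $-5$, and
$p_1=p_2=\one$ solves~\eqref{eq:alg}. Hence $g_1=g_2=0$, and $K$ is a
stationary equilibrium by Theorem~\ref{thm:inf}(b). However, $K_i$ is not a
multiple of $E_i$, so it lies in $\diag(\sign(g))E_i$ for no $g$.
\end{exmp}

\section{Conclusions}
Both equilibrium theorems for the general-sum LR game follow from the
identity~\eqref{eq:id}, for any number of players. Beyond it, the proofs use
only the inequality $g^\top u\ge-|g|^\top|u|$, the positivity of Metzler
systems and the openness of the set of Hurwitz matrices. The results decide
whether a given profile of linear gains is an equilibrium. They do not
address the existence of equilibria or the convergence of the iterative
methods proposed in~\cite{gtt}.

\end{document}
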